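# Exact tour effectiveness of simulated tempering without efficient local exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tour Effectiveness (TE) measures the efficiency of regenerative simulated tempering (ST). Biron-Lattes, Campbell and Bouchard-Côté computed it for ST and its non-reversible version (NRST), and deduced that NRST is superior. Their theorem assumes that all levels are equally likely and that every exploration step resamples the potential independently. We remove both assumptions. For arbitrary level probabilities and arbitrary reversible exploration kernels, we show that $1/\mathrm{TE}$ is the minimum of an explicit quadratic energy over flows between levels. No mixing condition is needed. For positive kernels and $N+1$ equally likely levels, the formula yields the sharp inequalities
$$2/\mathrm{TE}_{\rm NRST}+4N-3\le 1/\mathrm{TE}_{\rm ST}\le (4N-1)/\mathrm{TE}_{\rm NRST}.$$
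For strongly antithetic kernels, NRST can instead be arbitrarily worse than ST. We also show that the fine-grid limit of TE holds under weak mixing conditions, with no reversibility requirement.

## 1 Introduction

Simulated tempering samples a difficult target by moving a Markov chain along a ladder of distributions that joins the target to a tractable reference (Marinari and Parisi, 1992). If the reference can be sampled exactly, the trajectory splits into i.i.d. tours (Geyer and Thompson, 1995). Biron-Lattes, Campbell and Bouchard-Côté (2025), henceforth BCB, built an automatic sampler on this fact. They tune it through the tour effectiveness, because $4/\mathrm{TE}$ bounds the asymptotic variance of every test function with $|h|\le1$.

The main theorem of BCB (their Section 4.2) states that on a ladder with rejection probabilities $\rho_1,\dots,\rho_N$,
$$\frac1{\mathrm{TE}_{\rm NRST}}=1+2\sum_{i=1}^N\frac{\rho_i}{1-\rho_i},\qquad \frac1{\mathrm{TE}_{\rm ST}}=4N-1+4\sum_{i=1}^N\frac{\rho_i}{1-\rho_i}.\tag{1}$$
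It has two hypotheses. The first is that the levels are equally likely. This requires exact normalizing constants, and BCB leave its removal as an open problem. The second is *efficient local exploration* (ELE), which says that one exploration step produces an independent value of the potential. Practical kernels rarely satisfy ELE. Without it the level process need not be Markov, and the proof of (1) no longer applies.

This paper makes four contributions.

1. An exact formula for TE, and for the asymptotic variances it bounds, under arbitrary level probabilities and reversible kernels (Theorem 1). It contains (1) and solves the open problem above (Corollary 1).
2. A sharp two-sided comparison of NRST and ST that requires no mixing (Theorem 2), and an example in which the order is reversed.
3. The fine-grid limit of TE without ELE, for general affinities and possibly non-reversible kernels (Theorem 3).
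4. Explicit bounds for tuning, including a proof that approaching ELE by repeating all exploration kernels does not repay its cost when the kernels are positive (Section 4).

Proofs are in Appendix A.

## 2 Background

### 2.1 Simulated tempering

Let $\pi_0$ be a reference distribution on a Polish space $\mathscr X$. Let $V:\mathscr X\to\mathbb R$ be a measurable potential with $\pi_0(e^{-V})<\infty$, and put
$$\mathcal Z(\beta):=\pi_0(e^{-\beta V}),\qquad \pi^{(\beta)}:=e^{-\beta V}\pi_0/\mathcal Z(\beta).$$
Fix a grid $\mathcal P=\{0=\beta_0<\dots<\beta_N=1\}$ with mesh $\|\mathcal P\|$, and write $\pi_i=\pi^{(\beta_i)}$ and $\pi=\pi_N$. Real *affinities* $c_i$ determine the level probabilities $p_i\propto\mathcal Z(\beta_i)e^{c_i}$.

Throughout, $\int g$ means $\int g\,d\pi_0$. Define
$$\mu_i:=e^{c_i-c_0-\beta_iV},\qquad w_i:=\int\mu_i=\frac{p_i}{p_0},\qquad m_i:=\min\{\mu_{i-1},\mu_i\}.$$
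A move from level $i$ to an adjacent level $i'$ is accepted with probability $\alpha_{i,i'}(x):=\min\{1,\mu_{i'}(x)/\mu_i(x)\}$. Moves off the ladder are rejected. The mean rejection probability is $\rho_{i,i'}:=1-\pi_i(\alpha_{i,i'})$.

Each step consists of *exploration* followed by *tempering*. Exploration updates $x$ with a $\pi_i$-invariant kernel $K_i$, where $K_0(x,\cdot)=\pi_0$. In ST, tempering proposes $i\pm1$ with equal probabilities. NRST carries a direction $\epsilon\in\{-1,+1\}$, proposes $i+\epsilon$, and reverses $\epsilon$ upon rejection. Both half-steps preserve the law $\tilde\pi$, equal to $p_i\pi_i(dx)$ for ST and $\frac12p_i\pi_i(dx)$ for NRST. The order of the half-steps does not affect the level process.

### 2.2 Tour effectiveness

ST has the atom $\mathcal A=\{i=0\}$, and NRST has the atom $\mathcal A=\{i=0,\epsilon=-1\}$. Each is accessible from every state, since $\alpha_{i,i-1}>0$. A *tour* begins just after a visit to $\mathcal A$ and ends at the next one. Kac's formula (Douc et al., 2018, Theorem 6.4.2) gives, for $g\ge0$,
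$$\mathbb E\Big[\sum_{n\in\text{tour}}g(\tilde x_n)\Big]=\frac{\tilde\pi(g)}{\tilde\pi(\mathcal A)},\tag{2}$$
where $\tilde x_n$ is the full state. Let $v$ be the number of visits to level $N$ in a tour. Then $\mathbb E[v]=2w_N$ for NRST and $\mathbb E[v]=w_N$ for ST, and an NRST tour is twice as long on average.

For a function $h$ on $\mathscr X$, define
$$s(h):=\sum_{n\in\text{tour}:\,i_n=N}\frac{h(x_n)+h(x_{n+1})}2,\qquad W(h):=\frac{\mathbb E[s(h)^2]}{\mathbb E[v]^2}.$$
The tour effectiveness is
$$\mathrm{TE}:=\mathbb E[v]^2/\mathbb E[v^2]=1/W(1).$$
The estimator $\sum_k s_k(h)/\sum_k v_k$ of $\pi(h)$, built from i.i.d. tours, has asymptotic variance $W(h-\pi(h))$. BCB record only the value after exploration, $h(x_{n+1})$. Averaging the two values leaves TE unchanged, and for reversible kernels it cannot increase the variance (Lemma A.2).

## 3 Theoretical analysis

### 3.1 Flows between levels

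Fix a sub-$\sigma$-algebra $\mathcal G$ of the Borel sets such that $V$ is $\mathcal G$-measurable and each $K_i$ maps $L^2(\mathcal G,\pi_i)$ into itself. The Borel $\sigma$-algebra always qualifies. From now on, functions on $\mathscr X$ are $\mathcal G$-measurable. Write $\langle g,g'\rangle_i:=\int gg'\mu_i$, with norm $\|\cdot\|_i$.

**Assumption 1.** Each $K_i$ is self-adjoint on $L^2(\mathcal G,\pi_i)$.

This holds for all reversible kernels. It also holds under ELE, whether or not the kernels are reversible: take $\mathcal G=\sigma(V)$, on which ELE says that $K_ig=\pi_i(g)$.

We call the kernels *positive* if their spectra on these spaces lie in $[0,1]$. This covers ELE, lazy or squared reversible kernels, random-scan Gibbs samplers and simple slice samplers (Rudolf and Ullrich, 2013).

A *flow* is a vector of functions $j=(j_1,\dots,j_N)$ with $|j|^2:=\sum_i\int j_i^2/m_i<\infty$. The value $j_i(x)$ is the net current between levels $i-1$ and $i$ at the point $x$. Given $h\in L^2(\mathcal G,\pi)$, set $j_{N+1}:=0$ and
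$$D_i:=\frac{j_i-j_{i+1}}{\mu_i}-\mathbb 1\{i=N\}\frac h{w_N},\qquad S_i:=\frac{j_i+j_{i+1}}{\mu_i}.$$
Thus $D_i$ is the imbalance that exploration must redistribute within level $i$, and $S_i$ is the current passing through that level.

Let $e_g$ be the spectral measure of $K_i$ at $g$ for $\langle\cdot,\cdot\rangle_i$, and define, with values in $[0,\infty]$,
$$\mathcal C_i^+(g):=\int_{[-1,1]}\frac{1+t}{1-t}\,e_g(dt),\qquad \mathcal C_i^-(g):=\int_{[-1,1]}\frac{1-t}{1+t}\,e_g(dt).$$
The *energies* of a flow are
$$\mathcal E_{\rm NRST}(j):=\mathcal R(j)+\frac12\sum_{i=1}^N\big[\mathcal C_i^+(D_i)+\mathcal C_i^-(S_i)\big],$$
$$\mathcal E_{\rm ST}(j):=\mathcal R(j)+\frac12\sum_{i=1}^N\big[\mathcal C_i^+(D_i)+\|S_i\|_i^2\big],$$
where
$$\mathcal R(j):=\int j_1^2+\sum_{i=1}^N\int j_i^2\,\Big|\frac1{\mu_i}-\frac1{\mu_{i-1}}\Big|.$$
Since $K_i1=1$, finite energy forces $D_i\perp1$ for all $i$, and hence
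$$\int j_i=\pi(h),\qquad i=1,\dots,N.\tag{3}$$

### 3.2 An exact formula

**Theorem 1.** Under Assumption 1, for any grid and affinities,
$$\frac1{\mathrm{TE}_{\rm NRST}}=\min_j\mathcal E_{\rm NRST}(j),\qquad \frac1{\mathrm{TE}_{\rm ST}}=2\min_j\mathcal E_{\rm ST}(j),$$
where $h=1$ and the value $\infty$ is allowed. More generally, let $h\in L^2(\mathcal G,\pi)$. For either sampler, the corresponding right-hand side equals $W(h)$ whenever $h\ge0$ or $W(|h|)<\infty$.

The term $\mathcal R$ accounts for regeneration and rejections. The term $\mathcal C_i^+(D_i)$ is $w_i$ times the usual asymptotic variance of $D_i$ under $K_i$, so it penalizes slow exploration. The samplers differ only in the last term. ST pays for all current that crosses a level, whereas NRST pays only to the extent that exploration disturbs that current.

Under ELE the minimum is explicit. Define
$$\frac1{\mathrm{TE}^\circ}:=1+\sum_{i=1}^N\Big[\frac{p_0}{p_{i-1}}\frac{\rho_{i-1,i}}{1-\rho_{i-1,i}}+\frac{p_0}{p_i}\frac{\rho_{i,i-1}}{1-\rho_{i,i-1}}\Big],\qquad \Gamma:=4\sum_{i=1}^{N-1}\frac{p_0}{p_i}+\frac{p_0}{p_N}.$$

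**Corollary 1.** Under ELE, for arbitrary level probabilities, $\mathrm{TE}_{\rm NRST}=\mathrm{TE}^\circ$ and $1/\mathrm{TE}_{\rm ST}=2/\mathrm{TE}^\circ+\Gamma$.

For equally likely levels, $\rho_{i-1,i}=\rho_{i,i-1}$ and $\Gamma=4N-3$, so Corollary 1 reduces to (1).

Without ELE, the rejection probabilities do not determine TE. If every $K_i$ with $i\ge1$ is the identity, finite energy forces $j_i=\mu_N/w_N$ for all $i$. Then $\mathrm{TE}=0$ whenever $\pi_0(e^{-2V})=\infty$, although $\mathrm{TE}^\circ>0$.

### 3.3 Comparing NRST and ST

**Theorem 2.** Suppose Assumption 1 holds. Let $h\in L^2(\mathcal G,\pi)$ satisfy $h\ge0$ or $W_{\rm NRST}(|h|)<\infty$. Then
$$W_{\rm ST}(h)\le(4N-1)\,W_{\rm NRST}(h).\tag{4}$$
If the spectra of the $K_i$ lie in $[-\theta,1]$ for some $\theta\in[0,1)$, then also
$$W_{\rm ST}(h)\ge2\,\frac{1-\theta}{1+\theta}\,W_{\rm NRST}(h)+\Gamma\,\pi(h)^2.\tag{5}$$
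In particular, for positive kernels and any affinities,
$$\frac2{\mathrm{TE}_{\rm NRST}}+\Gamma\ \le\ \frac1{\mathrm{TE}_{\rm ST}}\ \le\ \frac{4N-1}{\mathrm{TE}_{\rm NRST}}.\tag{6}$$

Both sides of (6) are sharp for every $N$. The left one is an equality under ELE, and the right one is an equality when $V=0$ and the levels are equally likely.

Thus, among positive kernels, ELE gives the *smallest* possible value of the gap $1/\mathrm{TE}_{\rm ST}-2/\mathrm{TE}_{\rm NRST}$. For such kernels and an equal number of steps, the asymptotic variance of ST is between $1$ and $2N-\frac12$ times that of NRST.

By (5), $\mathrm{TE}_{\rm NRST}>\mathrm{TE}_{\rm ST}$ whenever $\theta\le1/3$, unless both vanish. Some restriction on the negative spectrum is necessary.

**Proposition 1.** For each $\delta\in(0,1/2)$ there is an example with $N=1$, equally likely levels and an irreducible reversible $K_1$, in which $\mathrm{TE}_{\rm NRST}\le4\delta$ and $\mathrm{TE}_{\rm ST}\ge1/6$.

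### 3.4 Limit of fine grids

BCB (their Section 4.3) show that under ELE and equally likely levels, $\mathrm{TE}_{\rm NRST}\to1/(1+2\Lambda)$ as $\|\mathcal P\|\to0$. Here
$$\Lambda:=\frac12\int_0^1\pi^{(\beta)}\big(|V-\pi^{(\beta)}(V)|\big)\,d\beta$$
is the tempering barrier. We now replace ELE by a mixing condition. Assumption 1 is not used in this subsection. Write $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ for moments under $\pi_i$.

**Assumption 2.** We have $\pi_0(V^2)+\pi(V^2)<\infty$, and $c_i=c(\beta_i)$ for a fixed $c\in C^1[0,1]$.

**Assumption 3.** One of the following holds, with $\lambda$ or $\omega$ independent of the level and the grid.

- (a) For some $\lambda\in[0,1)$, $\mathrm{Var}_i(K_ig)\le\lambda^2\mathrm{Var}_i(g)$ for all $g\in L^2(\mathcal G,\pi_i)$.
- (b) $V$ is bounded below. For some nondecreasing $\omega$ with $\omega(0+)=0$, we have $\mathrm{Var}_i(K_ig)\le\omega\big(\mathrm{Var}_i(g)-\mathrm{Var}_i(K_ig)\big)$ whenever $0\le g\le1$.

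ELE is case (a) with $\lambda=0$. Case (b) asks for a bounded likelihood and a weak Poincaré inequality (Röckner and Wang, 2001), so it allows kernels with no spectral gap.

**Theorem 3.** Let $w(\beta):=\mathcal Z(\beta)e^{c(\beta)-c(0)}$. Under Assumptions 2 and 3,
$$\lim_{\|\mathcal P\|\to0}\frac1{\mathrm{TE}_{\rm NRST}}=1+\int_0^1\frac{\pi^{(\beta)}(|V-c'(\beta)|)}{w(\beta)}\,d\beta.\tag{7}$$
For $c=-\log\mathcal Z$, the limit is $1+2\Lambda$.

## 4 Consequences for adaptation

### 4.1 Explicit guarantees

By Theorem 1, any flow gives a lower bound on TE. We record two choices. Define
$$a_i^\pm:=\frac{\alpha_{i,i\pm1}}{\pi_i(\alpha_{i,i\pm1})}\quad(\text{with }a_N^+:=1),\qquad \varphi_i:=a_i^--a_i^+.$$
Let $q_N:=\pi$ and $q_i:=q_{i+1}K_i$, viewed as measures on $\mathcal G$. These are the laws of a target draw carried down the ladder by the exploration kernels.

**Corollary 2.** Under Assumption 1,
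$$\frac1{\mathrm{TE}_{\rm NRST}}\le\frac{p_0}{p_N}+2\sum_{i=1}^N\frac{p_0}{p_i}\,\pi_i\Big[\Big(\frac{dq_i}{d\pi_i}\Big)^2\,\frac{1-\alpha_{i,i-1}}{\alpha_{i,i-1}}\Big].\tag{8}$$
If the kernels are positive, then also
$$\frac1{\mathrm{TE}_{\rm NRST}}\le\frac1{\mathrm{TE}^\circ}+\sum_{i=1}^N\frac{p_0}{p_i}\sum_{n\ge1}\mathrm{Cov}_i(\varphi_i,K_i^n\varphi_i).\tag{9}$$

Bound (8) needs only control of the ratios $dq_i/d\pi_i$, so it applies even when the kernels never move between modes. Bound (9) is an equality under ELE. Its correction involves the autocovariances of one bounded function of $V$ per level.

### 4.2 Repeating exploration steps

One way to approach ELE is to replace every $K_i$ by $K_i^n$. This multiplies the number of kernel applications per tour by $n$. Let $\mathrm{TE}^{(n)}$ be the resulting tour effectiveness of NRST.

**Corollary 3.** For positive kernels, $n/\mathrm{TE}^{(n)}\ge1/\mathrm{TE}^{(1)}+n-1$.

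BCB choose the number of tours proportional to $1/\mathrm{TE}$. Under that rule, uniform repetition never saves kernel applications. Corollary 3 does not exclude gains from repeating only selected levels, which is what BCB recommend.

### 4.3 Errors in the affinities

Suppose $c=-\log\mathcal Z+\xi$, with $\xi\in C^1[0,1]$ and $\xi(0)=0$. Then $w=e^\xi$ and $c'(\beta)=\pi^{(\beta)}(V)+\xi'(\beta)$. The limit (7) is therefore at most
$$1+e^{\sup|\xi|}\Big(2\Lambda+\int_0^1|\xi'(\beta)|\,d\beta\Big).$$

## 5 Related work

The closest earlier result is (1), whose proof uses the round-trip formulas of Syed et al. (2022). ELE also underlies the ergodicity bounds of Surjanovic et al. (2024) for parallel tempering and the scaling analysis of Roberts and Rosenthal (2025). Non-reversible simulated tempering goes back to Sakai and Hukushima (2016), and Nishikawa and Hukushima (2026) study it numerically.

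The qualitative ordering of the two samplers is not new in substance. For positive kernels, one can apply Theorem 3.4 in the arXiv version of Andrieu and Livingstone (2021) to exploration with and without resampling of $\epsilon$. This orders the discounted variances of NRST and ST. The case $\theta=0$, $\pi(h)=0$ of (5) is the regenerative counterpart of their result. That argument does not supply the value of TE, the sharp gap $\Gamma$, or the reverse inequality (4).

Gagnon and Maire (2024) bound the possible loss from lifting for a broad class of samplers. Inequality (4) is analogous to the square-root limit on speed-ups of Chen et al. (1999). Dubail (2026) proves convergence rates for lifted chains under Poincaré-type conditions.

For reversible chains, minimizing an energy over flows is Thomson's principle (Doyle and Snell, 1984). Non-reversible variational principles appear in Gaudillière and Landim (2014) and Huang and Mao (2020). See also Balázs and Folly (2014), who present a version due to Slowik. Those principles optimize over pairs of objects, whereas Theorem 1 puts both samplers on one space of flows with energies that differ in one term. Our proof splits functions into parts that are even and odd in the direction of motion, a classical device of transport theory (Vladimirov, 1961).

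## 6 Discussion

We expressed TE as the minimum energy of a flow, for arbitrary affinities and without a mixing assumption. The formula shows that the advantage of NRST over ST persists for every positive exploration kernel, and it bounds how large that advantage can be.

Two questions remain open. Theorems 1 and 2 do not cover non-reversible kernels outside Assumption 1, such as a typical systematic-scan Gibbs sampler. For those we have only Theorem 3. We also do not know the largest $\theta$ for which a spectrum in $[-\theta,1]$ guarantees $\mathrm{TE}_{\rm NRST}\ge\mathrm{TE}_{\rm ST}$. The value $1/3$ suffices and the value $1$ does not.

## Appendix A. Proofs

Flows form a Hilbert space with inner product $(j,\eta):=\sum_i\int j_i\eta_i/m_i$. Write
$$\Delta_ij:=(j_i-j_{i+1})/\mu_i,\qquad S_ij:=(j_i+j_{i+1})/\mu_i.$$
Both are bounded linear maps into $L^2(\mathcal G,\pi_i)$. Put $f_i:=\mathbb 1\{i=N\}\,h/(2w_N)$, so that $D_i=\Delta_ij-2f_i$. Since $\mu_0=1$ and $1/\mu_{i-1}+1/\mu_i+|1/\mu_i-1/\mu_{i-1}|=2/m_i$,
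$$\mathcal R(j)+\frac12\sum_{i=1}^N\big(\|\Delta_ij\|_i^2+\|S_ij\|_i^2\big)=2|j|^2.\tag{10}$$

Let $\mathcal H$ be the space of square-integrable functions of the state on levels $1,\dots,N$. Its elements are families $(u_i^+,u_i^-)$ for NRST and $(u_i)$ for ST. The inner product $\langle\cdot,\cdot\rangle$ is the sum of $\langle\cdot,\cdot\rangle_i$ over the components, which is integration against $\tilde\pi/\tilde\pi(\mathcal A)$. For ST we also write $u_i^\pm:=u_i$. We regard $f$ as an element of $\mathcal H$ that does not depend on the direction.

Let $K$ be the exploration operator on $\mathcal H$, and let $M$ be the tempering operator killed at level $0$. By invariance, both are contractions. With $u\in\mathcal H$ associate the flow
$$j_i:=m_i\,(u_i^+-u_{i-1}^-),\qquad u_0^-:=0.\tag{11}$$
Because $\alpha_{i,i+1}=m_{i+1}/\mu_i$ and $\alpha_{i,i-1}=m_i/\mu_i$, for NRST we have
$$(Mu)_i^+=u_i^-+j_{i+1}/\mu_i,\qquad (Mu)_i^-=u_i^+-j_i/\mu_i.\tag{12}$$
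For ST, $(Mu)_i$ is the average of these two expressions.

### A.1 Proofs for Section 2

The first lemma does not use Assumption 1.

**Lemma A.1.** For $r\in(0,1)$, let $u\in\mathcal H$ be the unique solution of
$$u=f/2+rK(f/2+Mu).\tag{13}$$
Suppose $h\ge0$ or $W(|h|)<\infty$. As $r\uparrow1$, $\langle f,u+Mu\rangle$ tends to $W(h)$ for NRST and to $W(h)/4$ for ST.

*Proof.* List the values of $f/2$ just before and just after each exploration in a tour as $\zeta_1,\zeta_2,\dots$. Their sum is $s(h)/(2w_N)$, and its square is
$$\sum_k\zeta_k\Big(2\sum_{l\ge k}\zeta_l-\zeta_k\Big).$$
In the inner sum, multiply $\zeta_l$ by one factor $r$ for each exploration between $k$ and $l$.

After a visit to level $N$, the tour ends at the first visit to level $0$. By the Markov property, the discounted inner sum therefore has conditional mean $u$ before an exploration and $f/2+Mu$ after one. By (2) and the invariance of $K$, the occupation measure is $\tilde\pi/\tilde\pi(\mathcal A)$ at both kinds of time. The discounted expression thus has mean
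$$\langle f/2,\,2u-f/2\rangle+\langle f/2,\,f/2+2Mu\rangle=\langle f,u+Mu\rangle.$$
The same calculation with $|f|$ shows that all sums converge absolutely.

As $r\uparrow1$, the mean tends to $\mathbb E[s(h)^2]/(4w_N^2)$. This follows from monotone convergence if $h\ge0$, and from dominated convergence if $W(|h|)<\infty$. Finally, $\mathbb E[v]$ is $2w_N$ for NRST and $w_N$ for ST. ∎

**Lemma A.2.** Let $s'(h)$ and $s''(h)$ be the tour sums that record only $h(x_n)$ and only $h(x_{n+1})$, respectively. Under Assumption 1, if $W(|h|)<\infty$, then $\mathbb E[s(h)^2]\le\mathbb E[s''(h)^2]$.

*Proof.* Expanding the squares as above,
$$\frac{\mathbb E[s'(h)^2]}{4w_N^2}=\|f\|^2+2\sum_{n\ge1}\langle f,(KM)^nf\rangle.$$
The same holds for $s''$ with $MK$ in place of $KM$. Let $F$ reverse the direction for NRST, and let $F=I$ for ST. By (12), $\langle u',(I-FM)u\rangle$ is a constant multiple of $(j',j)$, where $j',j$ are the flows associated with $u',u$. So $FM$ is self-adjoint, and $(KM)^*=F(MK)F$. Since $Ff=f$, the two second moments agree. Now use $s=(s'+s'')/2$ and convexity. ∎

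### A.2 Proofs for Section 3.2

For $r\in(0,1)$, let $C_i:=(I+rK_i)(I-rK_i)^{-1}$, a bounded positive operator with bounded inverse. Define
$$\mathcal E^r_{\rm NRST}(j):=\mathcal R(j)+\frac12\sum_i\big[\langle D_i,C_iD_i\rangle_i+\langle S_i,C_i^{-1}S_i\rangle_i\big].$$
Define $\mathcal E^r_{\rm ST}$ in the same way, with $I$ in place of $C_i^{-1}$. We drop the subscript in statements that hold for both samplers.

Since $\frac{1+rt}{1-rt}\le\max\{1,\frac{1+t}{1-t}\}$ on $[-1,1]$, dominated convergence gives
$$\mathcal E(j)<\infty\quad\Longrightarrow\quad\lim_{r\uparrow1}\mathcal E^r(j)=\mathcal E(j).\tag{14}$$

**Lemma A.3.** For $1\le i\le N$, put $A_i:=\int j_i^2/\mu_i$ and $B_{i-1}:=\int j_i^2/\mu_{i-1}$. Each of these numbers is at most $\mathcal E^r_{\rm NRST}(j)$ and at most $\mathcal E_{\rm NRST}(j)$. For both samplers, $|j|^2\le L_N\,\mathcal E^r(j)$, where $L_N$ depends only on $N$.

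*Proof.* We have $B_0=\int j_1^2$ and
$$|A_i-B_{i-1}|\le\int j_i^2\,|1/\mu_i-1/\mu_{i-1}|.$$
For $1\le i<N$, Cauchy–Schwarz gives
$$|B_i-A_i|=|\langle D_i,S_i\rangle_i|\le\tfrac12\big[\langle D_i,C_iD_i\rangle_i+\langle S_i,C_i^{-1}S_i\rangle_i\big].$$
So the first term and the increments of the sequence $B_0,A_1,B_1,\dots,A_N$ are bounded by distinct summands of $\mathcal E^r_{\rm NRST}(j)$. This proves the first bound, and (14) gives the second.

Since $|j|^2\le\sum_i(A_i+B_{i-1})$, the last claim follows for NRST. For ST it follows by downward induction from
$$A_N=\|S_N\|_N^2,\qquad B_{i-1}\le A_i+\mathcal R(j),\qquad A_i\le2\|S_i\|_i^2+2B_i.\qquad∎$$

**Proof of Theorem 1.**

*Step 1: the discounted problem.* Fix $r<1$. Let $u$ solve (13), and let $j$ be its flow (11). Put $y_i:=u_i^++u_i^-$ and $z_i:=u_i^+-u_i^-$. For both samplers, (12) gives
$$(Mu)_i^++(Mu)_i^-=y_i-\Delta_ij.\tag{15}$$
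Adding the two components of (13) yields $y_i-f_i=rK_i(y_i-f_i-D_i)$. Since $C_i=I+2rK_i(I-rK_i)^{-1}$,
$$C_iD_i=D_i-2(y_i-f_i)=\Delta_ij-2y_i.\tag{16}$$
For NRST, subtracting the two components yields $z_i=rK_i(S_ij-z_i)$. Since $C_i^{-1}=I-2rK_i(I+rK_i)^{-1}$,
$$C_i^{-1}S_ij=S_ij-2z_i.\tag{17}$$
For ST we have $z_i=0$, so (17) holds with $I$ in place of $C_i^{-1}$.

By (10), (16) and (17), the derivative of $\mathcal E^r$ at $j$ in the direction of a flow $\eta$ is
$$4(j,\eta)-2\sum_i\big[\langle\Delta_i\eta,y_i\rangle_i+\langle S_i\eta,z_i\rangle_i\big].$$
The sum equals
$$2\sum_i\int(\eta_iu_i^+-\eta_{i+1}u_i^-)=2\sum_i\int\eta_i(u_i^+-u_{i-1}^-)=2(j,\eta).$$
Hence the derivative vanishes. As $\mathcal E^r$ is convex, $j$ minimizes it.

To find the minimum, note that $\mathcal E^r$ is a quadratic form in the pair $(j,f)$, and its $j$-derivative vanishes at the minimizer. By Euler's identity, its value there is half its $f$-derivative in the direction $f$:
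$$\min\mathcal E^r=-\langle f_N,C_ND_N\rangle_N=\langle f_N,\,2y_N-\Delta_Nj\rangle_N.$$
By (15), this is $\langle f,u+Mu\rangle$ for NRST and $2\langle f,u+Mu\rangle$ for ST. Lemma A.1 now shows that $\ell:=\lim_{r\uparrow1}\min\mathcal E^r$ exists. It equals $W(h)$ for NRST and $W(h)/2$ for ST.

*Step 2: removing the discount.* By (14), $\ell\le\inf\mathcal E$. This finishes the proof if $\ell=\infty$.

Suppose $\ell<\infty$. By Lemma A.3, the minimizers $j^r$ stay bounded as $r\uparrow1$. Along a sequence, they converge weakly to a flow $j^*$.

Let $\psi_n(t):=\min\{n,\frac{1+t}{1-t}\}$, which is continuous and nonnegative on $[-1,1]$. Then $C_i\ge\psi_n(rK_i)$ and $C_i^{-1}\ge\psi_n(-rK_i)$. Moreover, $\psi_n(\pm rK_i)\to\psi_n(\pm K_i)$ in operator norm. Bounded nonnegative quadratic forms are weakly lower semicontinuous, so for NRST
$$\ell\ge\mathcal R(j^*)+\frac12\sum_i\big[\langle D_i^*,\psi_n(K_i)D_i^*\rangle_i+\langle S_i^*,\psi_n(-K_i)S_i^*\rangle_i\big],$$
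where $D_i^*,S_i^*$ correspond to $j^*$. For ST, the same holds with last term $\|S_i^*\|_i^2$. Letting $n\to\infty$, monotone convergence gives $\ell\ge\mathcal E(j^*)$. Hence $\ell=\min\mathcal E$. ∎

**Proof of Corollary 1.** Let $\bar S_i:=S_i-\pi_i(S_i)$. For a flow satisfying (3), $\pi_i(S_i)$ equals $2\pi(h)/w_i$ if $i<N$ and $\pi(h)/w_N$ if $i=N$. Therefore, under Assumption 1 alone,
$$\sum_i\|S_i\|_i^2=\sum_i\|\bar S_i\|_i^2+\Gamma\pi(h)^2,\qquad \mathcal C_i^-(S_i)=\mathcal C_i^-(\bar S_i).\tag{18}$$

Now take $h=1$, so that $\|D_N\|_N^2=\|\Delta_Nj\|_N^2-1/w_N$. Combining this with (10) and (18),
$$\mathcal E_{\rm NRST}(j)=2|j|^2-\sum_{i=1}^{N-1}\frac2{w_i}-\frac1{w_N}+\sum_{i=1}^N\Big[\int\frac t{1-t}\,e_{D_i}(dt)-\int\frac t{1+t}\,e_{\bar S_i}(dt)\Big].\tag{19}$$
Under ELE, $K_i$ annihilates the centered functions $D_i$ and $\bar S_i$, so the last sum vanishes.

Put $J_i:=\int m_i$. By Cauchy–Schwarz, $\int j_i^2/m_i\ge1/J_i$, with equality at $j_i=m_i/J_i$. Also $J_i=w_i(1-\rho_{i,i-1})=w_{i-1}(1-\rho_{i-1,i})$ and $w_0=1$. The minimum of (19) is therefore
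$$\sum_{i=1}^N\frac2{J_i}-\sum_{i=1}^{N-1}\frac2{w_i}-\frac1{w_N}=1+\sum_{i=1}^N\Big(\frac2{J_i}-\frac1{w_{i-1}}-\frac1{w_i}\Big)=\frac1{\mathrm{TE}^\circ}.\tag{20}$$
Finally, ELE gives $\mathcal C_i^-(\bar S_i)=\|\bar S_i\|_i^2$, so $2\mathcal E_{\rm ST}=2\mathcal E_{\rm NRST}+\Gamma$ by (18). ∎

### A.3 Proofs for Section 3.3

**Proof of Theorem 2.** By Lemma A.3, $\|S_i\|_i^2\le2(A_i+B_i)\le4\mathcal E_{\rm NRST}(j)$ for $i<N$, and $\|S_N\|_N^2=A_N\le\mathcal E_{\rm NRST}(j)$. So every flow satisfies
$$2\mathcal E_{\rm ST}(j)\le2\mathcal E_{\rm NRST}(j)+\sum_i\|S_i\|_i^2\le(4N-1)\,\mathcal E_{\rm NRST}(j).$$
Theorem 1 gives (4) for $h\ge0$. In particular, $W_{\rm NRST}(|h|)<\infty$ implies $W_{\rm ST}(|h|)<\infty$. Theorem 1 then applies to both samplers in the signed case too, which completes the proof of (4).

If the spectra lie in $[-\theta,1]$, then $\|\bar S_i\|_i^2\ge\frac{1-\theta}{1+\theta}\,\mathcal C_i^-(\bar S_i)$. By (18), every flow with finite ST energy satisfies
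$$2\mathcal E_{\rm ST}(j)\ge2\,\frac{1-\theta}{1+\theta}\,\mathcal E_{\rm NRST}(j)+\Gamma\pi(h)^2.$$
Minimizing gives (5). Taking $h=1$ and $\theta=0$ gives (6). ∎

**Proof of Proposition 1.** Take $\mathscr X=\{0,1\}$, $\pi_0=(1-\delta,\delta)$, $\pi=(\frac12,\frac12)$ and $p_0=p_1$. Let $K_1$ swap the two points, so that it acts as $-I$ on centered functions. Here $\mu_1=\big(\frac1{2(1-\delta)},\frac1{2\delta}\big)$.

For NRST, finite energy forces $S_1$ to be constant, and then (3) gives $j_1=\mu_1$. Hence $1/\mathrm{TE}_{\rm NRST}\ge\int\mu_1^2\ge1/(4\delta)$.

For ST, take $j_1=\mathbb 1\{x=0\}/(1-\delta)$. Then $\mathcal R(j)=2$, $\mathcal C_1^+(D_1)=0$ and $\|S_1\|_1^2=2$. So $\mathcal E_{\rm ST}(j)=3$, and $1/\mathrm{TE}_{\rm ST}\le6$. ∎

### A.4 Proofs for Section 3.4

We consider NRST with $h=1$ and write $X:=1/\mathrm{TE}_{\rm NRST}$. Let $u:=\sum_{n\ge0}(KM)^nf$. This is the increasing limit of the solutions of (13). It equals the expected number of visits to level $N$ before level $0$, divided by $2w_N$.

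**Lemma A.4.** Suppose $u\in\mathcal H$, and put
$$d_i:=w_i\sum_\pm\big[\mathrm{Var}_i((Mu)_i^\pm)-\mathrm{Var}_i(K_i(Mu)_i^\pm)\big].$$
Then $\sum_id_i\le X<\infty$, and
$$X-\frac1{\mathrm{TE}^\circ}=2\sum_{i=1}^N\big[\mathrm{Cov}_i(a_i^+,u_i^-)-\mathrm{Cov}_i(a_i^-,u_i^+)\big].\tag{21}$$

*Proof.* We have $u=f+KMu$, and $f$ is constant on each level. Hence $\langle f,Mu\rangle=\langle f,u-f\rangle$, and Lemma A.1 gives
$$X=2\langle f,u\rangle-\|f\|^2=\pi(u_N^++u_N^-)-\frac1{2w_N}.\tag{22}$$
It follows that
$$\sum_id_i=\|Mu\|^2-\|KMu\|^2\le\|u\|^2-\|u-f\|^2=X.$$

Let $j$ be the flow (11). Integrating $u=f+KMu$ against $\pi_i$ and using (12),
$$\pi_i(u_i^+-u_i^-)=f_i+\frac1{w_i}\int j_{i+1}=-f_i+\frac1{w_i}\int j_i.$$
So $\int j_i=1$ for all $i$, and $\pi_i(u_i^+-u_i^-)=1/w_i$ for $i<N$. For $i=N$, combining the display with (22) gives $\pi(u_N^+)=(X+1/w_N)/2$.

Dividing $\int j_i=1$ by $J_i$ gives
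$$1/J_i=\pi_i(a_i^-u_i^+)-\pi_{i-1}(a_{i-1}^+u_{i-1}^-).$$
Sum over $i$, using $\pi_i(a_i^\pm)=1$, $u_0^-=0$ and $a_N^+=1$:
$$\sum_{i=1}^N\frac1{J_i}=\sum_{i=1}^{N-1}\frac1{w_i}+\frac X2+\frac1{2w_N}+\sum_{i=1}^N\big[\mathrm{Cov}_i(a_i^-,u_i^+)-\mathrm{Cov}_i(a_i^+,u_i^-)\big].$$
The algebraic identity (20) turns this into (21). ∎

**Proof of Theorem 3.** Below, $L$ denotes constants that do not depend on the grid.

*The limit of $\mathrm{TE}^\circ$.* We have $e^{-\beta V}\le1+e^{-V}$. By Assumption 2 and dominated convergence, $\pi^{(\beta)}(V^2)$ is bounded, $w$ is continuous and positive, and $\beta\mapsto\pi^{(\beta)}((V-c'(\beta))_\pm)$ is continuous.

Use $0\le t-(1-e^{-t})\le t^2/2$ for $t\ge0$, together with the uniform continuity of $c'$. Uniformly in $i$,
$$\frac{\rho_{i-1,i}}{\beta_i-\beta_{i-1}}=\pi_i\big((V-c'(\beta_i))_+\big)+o(1),\qquad \frac{\rho_{i,i-1}}{\beta_i-\beta_{i-1}}=\pi_i\big((V-c'(\beta_i))_-\big)+o(1).$$
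Up to $o(1)$, the sum defining $1/\mathrm{TE}^\circ$ is thus a Riemann sum, and $1/\mathrm{TE}^\circ$ converges to the right side of (7).

Put $\delta_i:=\beta_{i+1}-\beta_{i-1}$, with $\beta_{N+1}:=1$. Then $\sum_i\delta_i\le2$ and $\delta_i\le2\|\mathcal P\|$. For moves within the ladder, $1-\alpha_{i,i\pm1}\le\delta_i(|V|+\sup|c'|)$. Hence $\mathrm{Var}_i(a_i^\pm)\le L\delta_i^2$ on fine grids. If $u\in\mathcal H$, then (21) gives
$$|X-1/\mathrm{TE}^\circ|\le L\sum_i\delta_i\sum_\pm\mathrm{Var}_i(u_i^\pm)^{1/2}.\tag{23}$$
It remains to show that $u\in\mathcal H$ and that this bound tends to zero. Note that $u_i^\pm$ differs from $K_i(Mu)_i^\pm$ by a constant.

*Case (a).* Let $\Pi$ be the orthogonal projection onto functions of $(i,\epsilon)$, so that $\|K-\Pi\|\le\lambda$. The operator
$$I-KM=\big(I-(K-\Pi)M\big)-\Pi M$$
is a finite-rank perturbation of an invertible operator. It is therefore invertible if it is injective.

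Suppose $g=KMg$. Then
$$\|Mg\|^2\le\|g\|^2\le\|\Pi Mg\|^2+\lambda^2\|(I-\Pi)Mg\|^2,$$
so $(I-\Pi)Mg=0$ and $g=\Pi Mg$. On the range of $\Pi$, the matrix $\Pi M$ describes a finite chain that can be killed from every starting state. Hence $g=0$.

Consequently $(I-rKM)^{-1}f$ is bounded in $\mathcal H$ as $r\uparrow1$, and $u\in\mathcal H$ by monotone convergence. Assumption 3(a) gives
$$\mathrm{Var}_i(u_i^\pm)\le\frac{\lambda^2}{1-\lambda^2}\,\frac{d_i}{w_i}.$$
By (23), Cauchy–Schwarz and Lemma A.4, $|X-1/\mathrm{TE}^\circ|\le L\sqrt{\|\mathcal P\|\,X}$. Since $1/\mathrm{TE}^\circ$ is bounded, so is $X$, and the difference tends to zero.

*Case (b).* Since $V$ is bounded below, $\alpha_{i,i-1}\ge e^{-L(\beta_i-\beta_{i-1})}$. From any state $(x,N,-1)$, the chain therefore descends directly to level $0$ with probability at least $e^{-L}$. Each visit to $(N,+1)$ is followed by one to $(N,-1)$. It follows that $0\le u\le U$ and $0\le Mu\le U$, where $U:=e^L/w(1)$. In particular, $u\in\mathcal H$, and $X\le2U$ by (22).

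Fix $\gamma>0$. By Lemma A.4, at most $L/\gamma$ levels have $d_i>\gamma w_iU^2$. These contribute at most $L\|\mathcal P\|/\gamma$ to (23). At every other level, Assumption 3(b) applied to $(Mu)_i^\pm/U$ gives $\mathrm{Var}_i(u_i^\pm)\le U^2\omega(\gamma)$. Thus
$$|X-1/\mathrm{TE}^\circ|\le L\|\mathcal P\|/\gamma+L\sqrt{\omega(\gamma)}.$$
Let $\|\mathcal P\|\to0$ and then $\gamma\to0$.

Finally, for $c=-\log\mathcal Z$ we have $w=1$ and $c'(\beta)=\pi^{(\beta)}(V)$, so (7) equals $1+2\Lambda$. ∎

### A.5 Proofs for Section 4

**Proof of Corollary 2.** For (8), assume the right side is finite and take $j_i:=dq_i/d\pi_0$. Set
$$Y_i:=\int j_i^2\Big(\frac1{\mu_{i-1}}-\frac1{\mu_i}\Big)_+,$$
so that the right side of (8) is $1/w_N+2\sum_iY_i$.

We have $A_N=1/w_N$ and $B_{i-1}\le A_i+Y_i$. For $i<N$, put $g_i:=j_{i+1}/\mu_i$. If $B_i=\|g_i\|_i^2$ is finite, self-adjointness gives $j_i/\mu_i=K_ig_i$, and hence $A_i\le B_i$. By downward induction, $j$ is a flow.

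At level $N$, $D_N=0$ and $S_N$ is constant, so both spectral terms vanish. For $i<N$, we have $D_i=(K_i-I)g_i$ and $S_i=(K_i+I)g_i$. Hence
$$\mathcal C_i^+(D_i)=\mathcal C_i^-(S_i)=\langle g_i,(I-K_i^2)g_i\rangle_i=B_i-A_i.$$
Regrouping the terms of the energy,
$$\mathcal E_{\rm NRST}(j)=A_N+\sum_{i=1}^N\Big[B_{i-1}-A_i+\int j_i^2\Big|\frac1{\mu_i}-\frac1{\mu_{i-1}}\Big|\Big]=\frac1{w_N}+2\sum_{i=1}^NY_i.$$
Theorem 1 now gives (8).

For (9), insert $j_i=m_i/J_i$ in (19) and use (20). This flow has $D_i=\varphi_i/w_i$. For positive kernels, the integral against $e_{\bar S_i}$ is nonnegative, and
$$\int\frac t{1-t}\,e_{D_i}(dt)=\frac1{w_i}\sum_{n\ge1}\mathrm{Cov}_i(\varphi_i,K_i^n\varphi_i).\qquad∎$$

**Proof of Corollary 3.** For $t=e^{-2\tau}\in(0,1)$, we have $\frac{1-t^n}{1+t^n}=\tanh(n\tau)$. This lies between $\tanh\tau$ and $n\tanh\tau$, and the corresponding inequalities extend to $t\in\{0,1\}$.

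Replacing $K_i$ by $K_i^n$ therefore does not decrease $\mathcal C_i^-$, and it decreases $\mathcal C_i^+$ by a factor of at most $n$. It leaves $\mathcal R$ unchanged. By (3), a flow of finite energy has $\mathcal R(j)\ge\int j_1^2\ge1$. So the new energy $\mathcal E^{(n)}_{\rm NRST}$ satisfies
$$n\,\mathcal E^{(n)}_{\rm NRST}(j)\ge\mathcal E_{\rm NRST}(j)+n-1.$$
Minimizing over $j$ and applying Theorem 1 completes the proof. ∎
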